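# System-Independent Switching Times for Single-Input Control-Affine Systems: Fourth-Order Approximation of Every Bounded Control

Claude

*Autonomous unpublished manuscript*

**Abstract:** Switching time optimization replaces a measurable control by a step control with finitely many adjustable switching times. We determine how much accuracy this replacement can cost for single-input control-affine systems with bounded $C^4$ vector fields. For every measurable control with values in $[-1,1]$, we prove that some control with $N$ steps and the same bounds reproduces the terminal state to within $CN^{-4}$. The step control does not depend on the system: one choice serves all such systems, all state dimensions and all initial states. If only $m+1$ equally spaced control levels are available, the worst-case order is $N^{-4}+(mN)^{-2}$. Both estimates are sharp. Prescribed switching times give order at most two, and a fixed rule applied separately on each grid cell gives order at most three. The fourth-order estimate fails for two inputs.

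**Key words:** *switched system, switching times, time-scaling transformation, control parameterization, error estimate*

**Mathematics Subject Classification:** *49M25, 93C30, 41A15*

## 1 Introduction

A control system driven by a step control is a switched system, with one mode for each control value. Its switching times can be optimized directly, or the mode durations can be optimized after the time-scaling transformation [17]. Loxton, Lin and Teo [13] compare these two approaches and show that the cost gradient is continuous in the switching times. Both approaches search the same set of controls, and the number of switches needed is usually unknown. We ask how accurately this set can imitate an arbitrary control.

Several answers require no regularity of the control. Sum-up rounding has order one [14]. Averaging on a uniform grid has order two when the controlled vector fields commute, and hence for a single input [18]. Order two can also be obtained for two noncommuting fields [11]. Higher orders are usually sought by reproducing the iterated integrals of the control on each grid cell [10]. For a single input, the description of the Cartan group in [2] allows five steps to reproduce the integrals of length at most three, which leads to order three. This method goes no further, because no step control reproduces all integrals of length at most four of a ramp. Related order barriers for splitting methods are studied in [3].

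Other results concern the optimal cost of one given problem and assume some structure of its solution. Rates for total variation regularization of chattering controls are given in [5]. The $N^{-2}$ asymptotics of optimized grids for bilinear problems with a smooth, coercive, interior minimizer are found in [6].

We prove that free switching times and free heights give order four for every admissible scalar control, with no enlargement of the control bounds. The approximating control is chosen without reference to the vector fields, which need only be bounded in $C^4$. It therefore approximates the whole terminal flow map, and it serves an infinite family of uncertain systems at once. Estimates for reachable sets and for nonsmooth or worst-case costs follow immediately.

The proof has three parts. Section 3 bounds the terminal error of every system by one distance between planar curves. Section 4 replaces a curve by segments and conic arcs. Section 5 replaces the conic arcs by polygons whose errors cancel *between different cells*. The cancellation is obtained from a fixed point theorem, so the result is an existence theorem.

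## 2 The Approximation Problem

Consider the system

$$\dot x(t)=f(x(t))+u(t)g(x(t)),\quad t\in[0,T],\qquad x(0)=x^0\in\mathbb R^n. \tag{2.1}$$

A measurable function $u:[0,T]\to[-1,1]$ is an *admissible control*, and $x(\cdot|u)$ denotes its trajectory.

**Assumption 2.1.** The fields $f,g:\mathbb R^n\to\mathbb R^n$ are of class $C^4$. They and their derivatives of order at most four are bounded by $\Lambda$ in the Euclidean norm and the induced operator norms.

Smooth time dependence and running costs affine in $u$ can be included by adding states. Fields of class $C^4$ with linear growth can be cut off outside a ball containing the trajectories of interest.

An *$N$-step control* is an admissible control equal to $v_i$ on $(\tau_{i-1},\tau_i)$, where $0=\tau_0\le\dots\le\tau_N=T$. It turns (2.1) into a switched system with modes $f+v_ig$. After time scaling, the decision variables are the heights $v_i$ and the durations $\tau_i-\tau_{i-1}$.

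**Theorem 2.2.** *For every admissible control $\bar u$ and every $N\ge1$, there is an $N$-step control $u$ such that*

$$|x(T|u)-x(T|\bar u)|\le C(T,\Lambda)\,N^{-4}$$

*holds simultaneously for all $n$, all $\Lambda$, all $f,g$ satisfying Assumption 2.1, and all $x^0\in\mathbb R^n$.*

The second result concerns a prescribed finite set of modes.

**Theorem 2.3.** *Let $m\ge1$. If $u$ must take its values in $\{-1+2i/m:0\le i\le m\}$, then Theorem 2.2 holds with $N^{-4}+(mN)^{-2}$ in place of $N^{-4}$.*

Section 6 shows that both orders are sharp. The following corollary is immediate from Theorem 2.2.

**Corollary 2.4.** *Consider any family of systems (2.1), indexed by $\omega\in\Omega$, satisfying Assumption 2.1 with a common $\Lambda$. Equip the families of terminal states $(x^\omega(T|u))_{\omega\in\Omega}$ with the supremum distance.*

1. *The reachable set and the set reachable by $N$-step controls are at Hausdorff distance at most $C(T,\Lambda)N^{-4}$.*
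2. *If a cost and a collection of terminal constraints are $1$-Lipschitz for this distance, then each feasible control can be replaced by an $N$-step control whose cost increase and constraint violations are at most $C(T,\Lambda)N^{-4}$.*

Rescaling time multiplies $f$ and $g$ by $T$, so we assume from now on that $T=1$.

## 3 Reduction to a Planar Problem

A *path* is a real $1$-Lipschitz function on a compact interval, which we identify with its graph. Admissible controls are derivatives of paths, and step controls are derivatives of polygonal paths. For paths $y,z$ on the same interval and a function $\kappa$ on $\mathbb R^2$, define

$$I(y,z;\kappa)=\int\!\!\int_{z(t)}^{y(t)}\kappa(t,s)\,ds\,dt .$$

Let $\|\kappa\|$ be the largest of $\sup|\kappa|$, $\sup|\nabla\kappa|$, $\sup|\nabla^2\kappa|$ and $\operatorname{Lip}(\nabla^2\kappa)$. We use the distance

$$d(y,z)=\sup_{\|\kappa\|\le1}I(y,z;\kappa),$$

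which is of the type introduced by Zolotarev [19].

**Theorem 3.1.** *Let $y,\bar y$ be the primitives of admissible controls $u,\bar u$, with $y(0)=\bar y(0)=0$ and $y(1)=\bar y(1)$. Under Assumption 2.1,*

$$|x(1|u)-x(1|\bar u)|\le C(\Lambda)\,d(y,\bar y).$$

*Proof.* All constants in this proof depend only on $\Lambda$.

**Step 1: Preliminaries**

Put $\delta=d(y,\bar y)\le1$, $\eta=y-\bar y$ and $S(t)=\int_0^t\eta$. Extend $\eta$ by zero outside $[0,1]$. The functions $1$ and $\int_t^1S$, multiplied by a fixed cutoff equal to one on $[-1,1]^2$, have bounded norm $\|\cdot\|$ because $|\dot\eta|\le2$. Using them as test functions gives $|S(1)|\le C\delta$ and $\int_0^1S^2\le C\delta$. The identity $\int\eta^4=-3\int S\eta^2\dot\eta$ implies $\int\eta^4\le36\int S^2$. Hence

$$|S(1)|+\int_0^1(S^2+\eta^4)\,dt\le C\delta. \tag{3.1}$$

**Step 2: Expansion of the terminal state**

We apply Goh's transformation [9] twice; see [4] for similar expansions. Write $[X,Y]=DY\,X-DX\,Y$ and

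$$X_t=f+\bar u(t)g,\qquad B=[g,f],\qquad B_1=[g,B],\qquad B_2=[g,B_1].$$

The pullback by the flow $e^{sY}$ satisfies $\frac{d}{ds}(e^{sY})^*Z=(e^{sY})^*[Y,Z]$. Thus $\hat x(t)=e^{-\eta(t)g}(x(t|u))$ is driven by the field

$$(e^{\eta g})^*X_t=X_t+\eta B+\tfrac12\eta^2B_1+\tfrac16\eta^3B_2+O(\eta^4).$$

Similarly, $\tilde x(t)=e^{-S(t)B}(\hat x(t))$ is driven by $X_t+V_t+O(S^2+\eta^4)$, where

$$V_t=S[B,X_t]+\tfrac12\eta^2B_1+\tfrac16\eta^3B_2 .$$

Let $\bar x=x(\cdot|\bar u)$. By (3.1), $\int_0^1\|V_t\|_{C^1}dt\le C\sqrt\delta$, so Gronwall's inequality gives $|\tilde x-\bar x|\le C\sqrt\delta$. Also $x(1|u)=\hat x(1)=\tilde x(1)+O(\delta)$.

Let $\dot\lambda=-DX_t(\bar x)^\top\lambda$, with $\lambda(1)$ any unit vector. Set $H_Z(t)=\lambda(t)\cdot Z(\bar x(t))$, so that $\dot H_Z=H_{[X_t,Z]}$. Differentiating $\lambda\cdot(\tilde x-\bar x)$ and using the preceding bounds gives

$$\lambda(1)\cdot\big(x(1|u)-\bar x(1)\big)=\int_0^1H_{V_t}\,dt+O(\delta).$$

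Since $H_{[B,X_t]}=-\dot H_B$, integration by parts turns the right side into

$$\int_0^1\Big(\eta H_B+\tfrac12\eta^2H_{B_1}+\tfrac16\eta^3H_{B_2}\Big)dt+O(\delta). \tag{3.2}$$

**Step 3: Construction of a test function**

For $\tau\in[0,1]$, put $a=t-\tau$ and $b=s-\bar y(\tau)$, and define

$$P^\tau(t,s)=H_B+aH_{[f,B]}+bH_{B_1}+\tfrac12a^2H_{[f,[f,B]]}+abH_{[f,B_1]}+\tfrac12b^2H_{B_2},$$

with coefficients evaluated at $\tau$. The Jacobi identity gives $[g,[f,B]]=[f,B_1]$. Consequently the constant and linear terms of $\partial_\tau P^\tau$ cancel, leaving a quadratic form in $(a,b)$ with bounded coefficients. Therefore

$$|\partial^\nu(P^\tau-P^\sigma)(\tau,\bar y(\tau))|\le C|\tau-\sigma|^{3-|\nu|},\qquad|\nu|\le2 .$$

These inequalities and the boundedness of the coefficients are the hypotheses of Whitney's extension theorem [15, Chapter VI]. It provides $\kappa$ with $\|\kappa\|\le C$ whose second-order Taylor polynomial at $(\tau,\bar y(\tau))$ is $P^\tau$. The integral in (3.2) then equals $I(y,\bar y;\kappa)+O(\int\eta^4)$, which is $O(\delta)$. Since $\lambda(1)$ is arbitrary, the theorem follows. □

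The remaining arguments do not involve the system. Their constants are absolute unless stated otherwise. A *quadratic* means a polynomial on $\mathbb R^2$ of degree at most two.

## 4 Exact Replacement by Segments and Conic Arcs

The next proof combines the area comparisons of planar optimal control [16] with an index argument in the spirit of [1].

**Theorem 4.1.** *There is an integer $n_0$ with the following property. For every path $\bar y$, there is a path $z$ with the same endpoints, consisting of at most $n_0$ segments and arcs of nondegenerate conics, such that $I(z,\bar y;P)=0$ for all quadratics $P$.*

*Proof.* Let the interval be $[t_0,t_1]$. Let $M(y)\in\mathbb R^6$ list the values of $I(y,\bar y;\cdot)$ on the monomials of degree at most two.

**Step 1: A penalized problem**

For $\epsilon>0$, minimize $|M(y)|^2-\epsilon a$ over $a\in[t_0,t_1]$ and over paths $y$ that have the given endpoints and slope $+1$ on $[t_0,a]$. A minimizer exists by compactness, and it satisfies $|M(y)|^2\le\epsilon(t_1-t_0)$.

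We claim that $y$ consists of a bounded number of pieces, each of which has constant slope $\pm1$ or lies in the zero set of a nonzero quadratic. Given the claim, normalize the quadratics and let $\epsilon\to0$ along a subsequence. The limit path $z$ has the same structure, and $M(z)=0$. A path in a degenerate conic consists of at most two segments. Thus the claim implies the theorem.

The claim is clear if $y$ has constant slope $\pm1$ on $[a,t_1]$, so assume otherwise. Then $M(y)\ne0$. Indeed, for small $\rho>0$, replacing $y$ on $[a,t_1]$ by $\max\{y,\ y(a)+\rho-|t-a-\rho|\}$ increases $a$ by $\rho$ and changes $M$ by $O(\rho)$. This would lower the objective if $M(y)=0$.

Let $P\neq0$ be the quadratic with coefficient vector $2M(y)$. For every path $\tilde y$ that differs from $y$ only inside $(a,t_1)$,

$$I(\tilde y,y;P)+|M(\tilde y)-M(y)|^2\ge0. \tag{4.1}$$

The first-order condition, with a multiplier for the fixed value of $\int\dot y$, gives a function $\phi\in C^1[a,t_1]$ such that

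$$\dot\phi(t)=-P(t,y(t)),\qquad \dot y=-\operatorname{sign}\phi\quad\text{a.e. where }\phi\ne0.$$

Call the components of $\{\phi\neq0\}$ *bang intervals*. They are *rising* or *falling* according to the slope of $y$. On an interval where $\phi\equiv0$, the path lies in $\{P=0\}$. It therefore suffices to bound the number of bang intervals.

**Step 2: Endpoints of bang intervals**

Put $v_\pm=(1,\pm1)$ and $P_\pm=\nabla P\cdot v_\pm$. On a bang interval of slope $\pm1$, the function $\phi$ is a nonzero polynomial of degree at most three, and $\ddot\phi=-P_\pm$.

At most two bang intervals have $a$ or $t_1$ in their closure. Call the others *inner*. At least one end of an inner interval is a simple zero of $\phi$, and there the interval abuts one of opposite slope. If the other end is a multiple zero, its multiplicity is two. At that point $P=0$, with $P_+>0$ for a rising interval and $P_-<0$ for a falling one. There are two cases.

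*(a) $P_+P_-\ge0$.* Consider two such points at which both $P_\pm\ge0$. The derivative of $P$ along their chord is affine, is nonnegative at both ends and has mean zero. It therefore vanishes. As $\nabla P\neq0$ at the ends, the chord has slope $\pm1$. Hence the path coincides with the chord, and $\phi\equiv0$ between the two points. At most two bang intervals can thus have such an endpoint. The same holds when both $P_\pm\le0$.

*(b) $P_-<0<P_+$.* Near this point, $|\phi|$ is strictly convex on each bang interval, so no bang interval lies entirely in a small neighbourhood. On the other side of the point there are therefore two possibilities. Either $\phi\equiv0$ nearby, and the path follows $\{P=0\}$ with slope in $(-1,1)$, or another bang interval abuts. If that interval has the same slope, it carries the same cubic $\phi$. This cubic has no further zero, so that interval is not inner.

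Discard the non-inner intervals, the intervals abutting them, and the intervals in case (a). This removes at most eight intervals. At both ends of each remaining interval, the path has a corner with distinct one-sided slopes.

**Step 3: Second variations**

Take a remaining rising interval of length $\ell$. Let $p_0$ and $p$ be the left end and the midpoint of its segment. Translate the segment by $\rho v_-$. For $\rho>0$, join it to $p_0$ with slope $-1$ and extend its other end until it meets the path. For $\rho<0$, exchange the roles of the two ends. Because of the corners, the extension has length $O(|\rho|)$.

The region between $y$ and the new path $y_\rho$ is a parallelogram, possibly with an additional set of diameter $O(|\rho|)$ at one end. This set is absent at a simple zero of $\phi$, and at a double zero $P=O(|\rho|)$ on it. Since $P$ has mean zero on the segment,

$$\begin{aligned}I(y_\rho,y;P)&=-2\int_0^\rho\!\!\int_0^\ell P(p_0+\sigma v_++rv_-)\,d\sigma\,dr+O(|\rho|^3)\\&=-\rho^2\ell P_-(p)+O(|\rho|^3).\end{aligned}$$

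For a falling interval, the corresponding value is $\rho^2\ell P_+(p)+O(|\rho|^3)$. In both cases $M(y_\rho)-M(y)=\rho\mu+O(\rho^2)$ for a vector $\mu\in\mathbb R^6$.

Call the interval *bad* if the coefficient of $\rho^2$ is negative, and *good* otherwise. Among thirteen bad intervals, seven have disjoint closures. Their variations can be combined nontrivially so that $\sum\rho_i\mu_i=0$, which contradicts (4.1). Hence at most twelve intervals are bad.

**Step 4: Counting the good intervals**

At the midpoint of an inner interval, $\phi=-\ell^2\ddot\phi/8$. Thus a good rising interval has $P_+<0$ and $P_-\le0$ at its midpoint, while a good falling interval has $P_->0$ and $P_+\ge0$.

Suppose that three good intervals occur in the order rising, falling, rising, with midpoints $p_1,p_2,p_3$. Both $e=p_2-p_1$ and $e'=p_3-p_2$ are strictly positive combinations of $v_+$ and $v_-$. Therefore

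$$(\nabla P(p_2)-\nabla P(p_1))\cdot e'>0>(\nabla P(p_3)-\nabla P(p_2))\cdot e .$$

Both outer expressions equal $\nabla^2P(e,e')$, a contradiction. The order falling, rising, falling is excluded in the same way.

Hence the slope changes at most once along the ordered set of good intervals. Each good interval abuts an interval of opposite slope, and at most twenty intervals are not good. There are consequently at most $42$ good intervals, which proves the claim. □

## 5 Replacing the Conic Arcs by Polygons

The goal of this section is the following result.

**Theorem 5.1.** *For every path $\bar y$ on $[0,1]$ and every $N\geq1$, there is a polygonal path $y$ with the same endpoints and at most $CN$ sides such that $d(y,\bar y)\le CN^{-4}$.*

Put $h=1/N$ and divide $[0,1]$ into $N$ equal *cells*. Apply Theorem 4.1 on each cell to obtain a path $z$. For $\|\kappa\|\le1$, the *cell polynomial* is the second-order Taylor polynomial of $\kappa$ at the left endpoint of $\bar y$ in that cell.

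For paths that agree with $\bar y$ at the grid points, replacing $\kappa$ by the cell polynomials changes $I$ by $O(h^5)$ per cell. In particular,

$$d(z,\bar y)\le Ch^4. \tag{5.1}$$

We will also use a packing bound. If disjoint open discs of radii $r_i\le1$ are centred on a path over $[0,1]$, then

$$\sum_i r_i\le2, \tag{5.2}$$

because each disc contains the path over a time interval of length $r_i/2$.

### 5.1 Standard Arcs

For $|\Delta|\le\frac12$, let $Q(\xi,\zeta)=\zeta-\frac12\xi^2-\frac12\Delta\zeta^2$. Let $\zeta=\psi(\xi)$, $|\xi|\le1$, be the branch of $\{Q=0\}$ through the origin. Then $\psi''\ge\frac12$, and each derivative of $\psi$ is bounded uniformly in $\Delta$.

A *standard arc* $\Gamma$ is a path that is the image of this curve under an invertible affine map $G$. Every parabolic piece of $z$ is standard, and every elliptic piece splits into at most four standard arcs. A hyperbolic piece is an affine image of a portion of $(e^\tau,e^{-\tau})$, and it is standard if its parameter length is at most one.

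Let $A$ be the absolute Jacobian of $G$. For a quadratic $P$, let $|P|_\Gamma$ be the Euclidean norm of the coefficients of $P\circ G$, and let $r_\Gamma(P)$ be the distance from $P\circ G$ to $\mathbb RQ$.

**Lemma 5.2.** *There are $w_*,c_0,C_0>0$ with the following property. Let $\Gamma$ be a standard arc, let $0<w\le w_*$, and let $b$ be a quadratic whose coefficient norm satisfies $|b|^2\le w$. Then there is a polygonal path $\Gamma(w,b)$, with the endpoints of $\Gamma$ and at most $6w^{-1/4}$ sides, such that for all quadratics $P$,*

$$I(\Gamma(w,b),\Gamma;P)=A\big\{\langle b,P\rangle+w\,e(w,b;P)\big\}.$$

*Here $\langle\cdot,\cdot\rangle$ is a bilinear form depending only on $\Gamma$ and $G$, the term $e$ is linear in $P$ and continuous in $(w,b)$, and*

$$\min_{|b|\le1}\langle b,P\rangle\le-c_0r_\Gamma(P),\qquad|e(w,b;P)|\le C_0|P|_\Gamma .$$

*Proof.* By Green's formula, passing to the coordinates $(\xi,\zeta)$ changes $I$ only by the factor $\pm A$. The sign can be absorbed in $\langle\cdot,\cdot\rangle$ and $e$. A graph over $[-1,1]$ with slopes in $[\psi'(-1),\psi'(1)]$ is mapped by $G$ to a path. We therefore work in these coordinates and write $P$ for $P\circ G$.

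Put $\chi=(1-\xi^2)^2$ and $\psi_b=\psi+\chi\, b(\xi,\psi)$. For small $w_*$ we have $\psi_b''\ge\frac14$, and $\psi_b$ has the end values and end slopes of $\psi$. The integral of $P$ between these two graphs is

$$\int_{-1}^1\chi\,b(\xi,\psi)P(\xi,\psi)\,d\xi+O(w|P|_\Gamma).$$

The displayed integral defines $\langle b,P\rangle$. This form is positive semidefinite with kernel $\mathbb RQ$. Compactness of the range of $\Delta$ gives $c_0$.

Divide $[-1,1]$ from the left into intervals of length $k=w^{1/4}$, the last possibly shorter. On each interval, replace $\psi_b$ by the two-segment graph that breaks at the midpoint and has the same end values and the same integral. The result depends continuously on $(w,b)$ in the uniform norm.

Consider an interval of length $\ell$ and midpoint $\xi_0$. Taylor's formula shows that the two slopes are $\psi_b'(\xi_0)\pm\psi_b''(\xi_0)\ell/3+O(\ell^2)$. For small $w_*$, they lie between the slopes of $\psi_b$ at the ends of the interval.

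The difference between the two graphs has mean zero. It is the sum of an $O(\ell^2)$ function even about $\xi_0$ and an $O(\ell^3)$ remainder. Expanding $P(\xi,\psi_b(\xi))$ to first order at $\xi_0$ shows that the integral of $P$ between the graphs is $O(\ell^5|P|_\Gamma)$. These errors sum to $O(w|P|_\Gamma)$. □

The parameter $b$ can offset the error $e$ unless $P$ nearly vanishes on $\Gamma$. The next lemma limits how often this happens for one test function.

**Lemma 5.3.** *There is $\theta>0$ with the following property. Let $\Gamma_1,\dots,\Gamma_J$ be nonoverlapping standard arcs of $z$, each lying in one cell. Let $\|\kappa\|\le1$ and let $P_j$ be the corresponding cell polynomials. Call $\Gamma_j$ null if $r_{\Gamma_j}(P_j)<\theta|P_j|_{\Gamma_j}$. Then*

$$\sum_{\Gamma_j\ \mathrm{null}}\big(A_j|P_j|_{\Gamma_j}\big)^{1/5}\le C(1+Jh).$$

*Proof.* Put $D=\kappa_{tt}\kappa_s^2-2\kappa_{ts}\kappa_t\kappa_s+\kappa_{ss}\kappa_t^2$. For a Borel set $Z\subset\{\kappa=0,\ \nabla\kappa\ne0\}$, define its *weighted length* by

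$$W(\kappa,Z)=\int_Z\frac{|D|^{2/5}}{|\nabla\kappa|}\,d\mathcal H^1 .$$

Appendix A shows that

$$W(\kappa,Z)\le C\quad\text{if $\|\kappa\|\le1$ and $Z$ lies on a path over }[0,1]. \tag{5.3}$$

Under an affine substitution $G$ with absolute Jacobian $A$, the quantity $D$ is multiplied by $A^2$ and the coarea measure $d\mathcal H^1/|\nabla\kappa|$ is divided by $A$. Thus, for $\alpha\ne0$,

$$W(\kappa,Z)=(A|\alpha|)^{1/5}\,W(\alpha^{-1}\kappa\circ G,\,G^{-1}Z). \tag{5.4}$$

The linear part of $G_j$ has norm $O(h)$, since $\Gamma_j$ has diameter $O(h)$. Hence $A_j\le Ch^2$. Each arc with $|P_j|_{\Gamma_j}\le h^3/\theta$ therefore contributes $O(h)$ to the sum, once $\theta$ is fixed.

For any other null arc, there is $\alpha$ with $|\alpha|$ comparable to $|P_j|_{\Gamma_j}$ such that $\alpha^{-1}\kappa\circ G_j=Q+O(\theta)$ in $C^2([-2,2]^2)$. For small $\theta$, the zero set of this function contains a graph over $|\xi|\le\frac12$ that is $C^2$-close to $\psi$. Its weighted length is bounded below. By (5.4), its image $Z_j$ satisfies

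$$W(\kappa,Z_j)\ge c\,(A_j|P_j|_{\Gamma_j})^{1/5}.$$

Join this graph by chords to the two endpoints of the graph of $\psi$. All resulting slopes lie in $[\psi'(-1),\psi'(1)]$. Substituting these curves for the arcs $\Gamma_j$ gives a single path containing all the disjoint sets $Z_j$. Now apply (5.3). □

### 5.2 Long Hyperbolas

A hyperbola close to its asymptotes cannot be divided into boundedly many standard arcs, so it needs separate treatment. Let $L\ge1$ be an integer. A hyperbolic piece of $z$ is *long* if it is the image, under an affine map $G$, of

$$\{(X,Y)=(e^\tau,e^{-\tau}):|\tau|\le a\},\qquad a>2L .$$

Put $a'=a-L$. Divide the piece into its *middle* $|\tau|\le a'$ and $2L$ standard arcs of parameter length one. The two outermost of these are the *end arcs*.

Replace the middle by a three-segment path. This path follows the tangent at one end, crosses along a line $X+Y=R$, and follows the tangent at the other end. Choose $R$ so that the signed area between the path and the middle is zero. This is possible by continuity, since the extreme choices give the two tangents and the chord. Let $I_{\rm mid}(P)$ be the value of $I$ for this replacement.

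For a quadratic $P$, write

$$P\circ G=\alpha(XY-1)+\beta_0+\beta_1X+\beta_2X^2+\beta_{-1}Y+\beta_{-2}Y^2,$$

and put $\varrho=\sum_k|\beta_k|e^{|k|a}$. The area-preserving maps $(X,Y)\mapsto(e^{\mp a}X,e^{\pm a}Y)$ take the end arcs to fixed arcs, and we use them to define the charts of the end arcs. By equivalence of norms, there are absolute constants, independent of $L$, such that

$$|P|_\Gamma\le C_1(|\alpha|+r_\Gamma(P))\ \text{ on each end arc},\qquad\sum_{\text{end arcs}}r_\Gamma(P)\ge c\varrho. \tag{5.5}$$

**Lemma 5.4.** *For each $\gamma>0$, one can choose $L$ so that, for all $\|\kappa\|\le1$,*

$$\sum_{\rm long}\Big\{|I_{\rm mid}(P)|+\gamma\sum_{\text{end arcs}}A\,\big(|\alpha|-r_\Gamma(P)\big)\Big\}\le C(\gamma)h^4,$$

*where each term is evaluated at its cell polynomial.*

*Proof.* Constants may depend on $\gamma$, but not on $L$.

**Step 1: One hyperbola**

The region between the middle and its replacement has two parts of equal area. One lies in the sector $\{r(e^\tau,e^{-\tau}):0\le r\le1,\ |\tau|\le a'\}$, whose area element is $2r\,dr\,d\tau$ and whose area is $2a'$. The other is the cap $\{X>0,\ XY\ge1,\ X+Y\le R\}$.

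The cap contains the triangle $\{X,Y\ge1,\ X+Y\le R\}$, so $R\le2+2\sqrt{a'}$. The constant $\beta_0$ contributes nothing to $I_{\rm mid}$. Integrating the other terms over the two parts gives

$$|I_{\rm mid}(P)|\le C|\det DG|\,(a^2|\alpha|+e^{-L}\varrho).$$

The Jacobians of the end arcs are fixed multiples of $|\det DG|$. For large $L$, (5.5) therefore bounds the term in braces by

$$|\det DG|\,(Ca^2|\alpha|-c\varrho). \tag{5.6}$$

Suppose that (5.6) is positive. Then $|\beta_k|\le Ca^2e^{-a}|\alpha|\le|\alpha|/10$ for $k\ne0$, again for large $L$. Hence the Hessian of $P\circ G$ has singular values at least $|\alpha|/2$, and its critical point lies in the unit disc.

The hyperbola has diameter $O(h)$, so $|DG|\le Che^{-a}$. Thus the critical point of $P$ is within $C_2h$ of the base point $p$ of the Taylor expansion. If $\mu$ is the least singular value of $H=\nabla^2\kappa(p)$, then $|\alpha|\le2\mu|DG|^2$. Consequently (5.6) is at most $C\mu h^4$.

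**Step 2: Summation**

Each cell contains at most $n_0$ hyperbolas. It remains to prove that $\sum\mu\le C$, where the sum runs over the cells just described. The cells with $\mu\le32C_2h$ contribute $O(1)$.

For each other cell, the map $v\mapsto v-H^{-1}\nabla\kappa(p+v)$ has Lipschitz constant at most $\frac12$ on $|v|\le\mu/2$ and moves the origin by at most $C_2h$. Thus $\kappa$ has exactly one critical point $p^*$ within distance $\mu/2$ of $p$, and $|p^*-p|\le2C_2h\le\mu/16$.

Each $p^*$ arises from boundedly many cells. Keep one of them with the largest $\mu$. For the cells kept, the discs of radius $\mu/16$ about the base points are disjoint. The bound follows from (5.2). □

### 5.3 Cancellation Between Cells

*Proof of Theorem 5.1.*

**Step 1: A convex family of parameters**

Set

$$K=\frac{C_0}{c_0}\max\{\theta^{-1},2C_1\},\qquad w_0=\min\{w_*,K^{-2}\},$$

and choose $L$ from Lemma 5.4 with $\gamma=w_0C_0C_1$. The path $z$ splits into $O(N)$ segments, $O(N)$ middles of long hyperbolas, and standard arcs $\Gamma_1,\dots,\Gamma_J$, where $J\le CN$.

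For a large constant $C_3$, let $\mathcal P$ consist of all $\pi=(w_j,b_j)_{j\le J}$ satisfying

$$0<w_j\le w_0,\qquad|b_j|\le Kw_j,\qquad\sum_jw_j^{-1/4}\le C_3N .$$

This set is nonempty, compact and convex, and $|b_j|^2\le w_j$ on it. Let $y_\pi$ be obtained from $z$ by replacing each $\Gamma_j$ by $\Gamma_j(w_j,b_j)$ and each middle by its three segments. Then $y_\pi$ is a polygonal path with at most $CN$ sides.

For $\pi,\pi'\in\mathcal P$, define

$$E(\pi,\pi';\kappa)=\sum_jA_j\big\{\langle b_j',P_j\rangle_j+w_j'\,e_j(w_j,b_j;P_j)\big\}+\sum_{\rm long}I_{\rm mid}(P).$$

By Lemma 5.2, for $\|\kappa\|\le1$,

$$I(y_\pi,z;\kappa)=E(\pi,\pi;\kappa)+O(h^4). \tag{5.7}$$

**Step 2: One test function**

Fix $\pi\in\mathcal P$ and $\|\kappa\|\le1$. Put $\sigma_j=A_j|P_j|_{\Gamma_j}$. On null arcs that are not end arcs, take

$$w_j'=\min\{w_0,\ h^4\sigma_j^{-4/5}\}.$$

On all other arcs, take $w_j'=w_0$. Lemma 5.3 gives $\sum(w_j')^{-1/4}\le C_3N$ for a sufficiently large absolute $C_3$.

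Choose $b_j'$ to minimize $\langle b_j',P_j\rangle_j$ subject to $|b_j'|\le Kw_j'$. The $j$th term of $E$ is then at most

$$A_jw_j'\big(C_0|P_j|_{\Gamma_j}-c_0K\,r_{\Gamma_j}(P_j)\big).$$

There are three cases.

- On an end arc, (5.5) bounds this by $\gamma A_j(|\alpha|-r_{\Gamma_j}(P_j))$. By Lemma 5.4, the end arcs and middles together contribute at most $Ch^4$.
- On any other arc that is not null, the term is nonpositive.
- On any other null arc, the term is at most $C_0h^4\sigma_j^{1/5}$. By Lemma 5.3, these terms sum to at most $Ch^4$.

Hence $E(\pi,\pi';\kappa)\le C_4h^4$, with $C_4$ independent of $\pi$ and $\kappa$.

**Step 3: All test functions**

For fixed $\pi$, the function $E$ is affine in $\pi'$ and linear in $\kappa$. It depends on $\kappa$ only through finitely many Taylor coefficients. By Step 2 and the minimax theorem, the set

$$F(\pi)=\{\pi'\in\mathcal P:\ E(\pi,\pi';\kappa)\le C_4h^4\text{ for all }\|\kappa\|\le1\}$$

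is nonempty. It is also convex. The graph of $F$ is closed because $E$ is continuous in $(\pi,\pi')$ for each $\kappa$.

Kakutani's fixed point theorem now gives $\pi\in F(\pi)$. For this $\pi$, (5.7) yields $d(y_\pi,z)\le Ch^4$. Together with (5.1), this proves the theorem. □

### 5.4 Proofs of the Main Results

Both main theorems are trivial for bounded $N$, so it suffices to construct controls with $O(N)$ steps.

*Proof of Theorem 2.2.* Apply Theorem 5.1 to the primitive of $\bar u$, and set $u=\dot y$. This choice does not involve the system. Theorem 3.1 gives the estimate for every system. □

*Proof of Theorem 2.3.* Subdivide the sides of the same polygon $y$ so that each has duration at most $h$. On each side, $\dot y$ lies between two adjacent permitted levels.

A classical result on the Markov moment problem [12] states that the moments of orders $0,1,2,3$ of a function lying between two constants are also attained by a function taking only these two values, with at most four jumps. Make this replacement on every side, and let $\tilde y$ be the resulting path.

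On each side, $\eta=\tilde y-y$ vanishes at both ends, is orthogonal to $1,t,t^2$, and satisfies $|\eta|\le2h/m$. Moreover, $t\mapsto\kappa(t,y(t))$ has a Lipschitz second derivative there. Hence, for $\|\kappa\|\le1$,

$$I(\tilde y,y;\kappa)=\int_0^1\kappa(t,y(t))\,\eta\,dt+O\Big(\int_0^1\eta^2dt\Big)=O(h^4+h^2/m^2).$$

Theorems 5.1 and 3.1 complete the proof. □

## 6 Examples

The Dubins model used in [13] has $f=(R\sin x_3,-R\cos x_3,0)$ and $g=(0,0,1)$, and it satisfies Assumption 2.1. Theorem 2.2 provides one $N$-step steering law that approximates a given law to order four, uniformly over all initial states and all speeds $R$ in a bounded range. The two-mode system treated in [13] is the case $m=1$ of Theorem 2.3.

For the next three examples, consider the *moment system*. Its states are $t$, $y=\int u$, and the six integrals $\int t^iy^{j+1}dt$ with $i+j\le2$, all starting at zero. After a cutoff, it satisfies Assumption 2.1.

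**Example 6.1 (both orders are sharp).** If $\bar y$ is a fixed polynomial of degree at most two, then

$$\int_0^1(y-\bar y)^2dt=\int_0^1(y^2-\bar y^2)\,dt-2\int_0^1\bar y\,(y-\bar y)\,dt$$

is a linear function of the terminal error. Let $\ell_1,\dots,\ell_N$ be the step lengths. For $\bar u(t)=t$, this integral is at least

$$\sum_i\ell_i^5/720\ge1/(720N^4).$$

For $\bar u=-1+1/m$ and controls with the levels of Theorem 2.3, it is at least $\sum_i\ell_i^3/(12m^2)\ge1/(12m^2N^2)$.

**Example 6.2 (prescribed switching times).** Given a grid with $N$ intervals, let $\tau$ be the midpoint of the longest one, and take $\bar u=-\operatorname{sign}(t-\tau)$. Every admissible step control on this grid satisfies

$$\int_0^1(t-\tau)(u-\bar u)\,dt\ge\frac1{4N^2}.$$

The left side is a linear function of the terminal error, so the order is at most two.

**Example 6.3 (a fixed rule on each cell).** Take any map from admissible controls on $[0,1]$ to step controls, and apply it after rescaling on each of $N$ equal cells. Let $\bar u$ repeat the ramp $2t-1$ on every cell. On the unit cell, its primitive is $\bar y_0=t^2-t$. Let $y_0$ be the primitive produced by the rule.

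If $y_0(1)\ne0$, the terminal error does not tend to zero. Otherwise, observe that

$$I(y_0,\bar y_0;\,s-t^2+t)=\tfrac12\int_0^1(y_0-\bar y_0)^2dt>0.$$

Choose a monomial of least degree $k\le2$ on which $I(y_0,\bar y_0;\cdot)$ is nonzero. Translation changes this monomial only by terms of lower degree, so all cells make the same contribution to the corresponding state. Its error is a nonzero constant times $N\cdot N^{-2-k}$. Such a method has order at most three.

**Example 6.4 (two inputs).** Let $\dot y=u\in[-1,1]^2$ and $y(0)=0$, with two further states whose terminal values are

$$E=\int_0^1|y|^2dt,\qquad F=\int_0^1(y_1u_2-y_2u_1)\,dt.$$

For $k=800\pi N$, the control $(\cos kt,\sin kt)$ gives $E=2/k^2$ and $F=1/k$.

On a step of length $\ell_i$, the integrand of $F$ is a constant $c_i$. Decomposing $y$ parallel and perpendicular to the constant velocity gives

$$\sum_i|c_i|\ell_i^2\le\sqrt3E,\qquad\sum_ic_i^2\ell_i\le2E.$$

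Apply the first bound to steps longer than $24/k$, and the second to the others. If $E\le3/k^2$, we obtain

$$|F|\le\frac{\sqrt3}{8k}+\frac{12}{k}\sqrt{N/k}<\frac1{2k}.$$

Every $N$-step control therefore has terminal error at least $k^{-2}$. Theorem 2.2 does not extend to general systems with two inputs.

## 7 Conclusion

For single-input control-affine systems with bounded $C^4$ fields, the step controls searched by the direct and time-scaling approaches, with free heights, approximate the terminal effect of every admissible control to order four. The order is sharp, the control bounds are preserved, and one step control serves all such systems. No fixed cell-by-cell rule attains this order. Our proof uses the whole of the given control and does not supply an efficient algorithm. Finding one remains open, as does the case of several commuting inputs with box constraints.

## A Proof that the Weighted Length Is Bounded

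We prove (5.3). The localization follows the pattern of Fefferman and Phong [7]. Step 3 is related to the higher-order Glaeser inequalities of [8].

**Step 1: Localization**

For $p\in Z$, put $r(p)=\max\{|\nabla^2\kappa(p)|,|\nabla\kappa(p)|^{1/2}\}\in(0,1]$, and fix $c=10^{-3}$. By Vitali's covering lemma and (5.2), $Z$ is covered by discs with centres $p_i\in Z$ and radii $cr(p_i)$, where $\sum r(p_i)\le C$. It suffices to bound the weighted length in each disc by $Cr(p_i)$.

The rescaling $\kappa\mapsto r^{-3}\kappa(p_i+r\,\cdot)$, with $r=r(p_i)$, preserves both the Lipschitz constant of the Hessian and the integrand $|D|^{2/5}/|\nabla\kappa|$. We may therefore assume that $p_i=0$ and $r=1$, and we must prove a bound by a constant.

If $|\nabla\kappa(0)|\ge4c$, then the integrand is bounded on the disc, and the path has bounded length there. We may thus assume that $|\nabla\kappa(0)|<4c$, and hence that $|\nabla^2\kappa(0)|=1$.

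**Step 2: Reduction to one variable**

The weighted length is invariant under rotations and under a change of sign of $\kappa$. Choose coordinates $(X,Y)$ and the sign so that $\kappa_{YY}(0)=1$. Then $\frac12\le\kappa_{YY}\le2$ for $|X|,|Y|\le\frac1{10}$. For each $|X|\le c$, there is a unique $v(X)$ in this range with $\kappa_Y(X,v(X))=0$, and $v$ has a bounded derivative.

Put $q(X)=-\kappa(X,v(X))$. Along $Y=v(X)$,

$$q'=-\kappa_X,\qquad q''=-\kappa_{XX}+\kappa_{XY}^2/\kappa_{YY}.$$

Thus $q,q',q''$ and $\operatorname{Lip}(q'')$ are bounded by absolute constants.

At a zero of $\kappa$ in the disc, put $\epsilon=Y-v(X)$. Both $\sqrt{q(X)}$ and $|\kappa_Y|$ are comparable to $|\epsilon|$. Use the identity

$$D=\kappa_{YY}\Big(\kappa_X-\frac{\kappa_{XY}\kappa_Y}{\kappa_{YY}}\Big)^2+\Big(\kappa_{XX}-\frac{\kappa_{XY}^2}{\kappa_{YY}}\Big)\kappa_Y^2 .$$

By Taylor's formula in $Y$, the first parenthesis is $-q'+O(\epsilon^2)$ and the second is $-q''+O(|\epsilon|)$. Therefore

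$$|D|\le C\big(|q'|^2+|q''|q+q^{3/2}\big).$$

Regular zeros with $\kappa_Y=0$ correspond to simple zeros of $q$, so they are countable and can be ignored. Elsewhere $d\mathcal H^1/|\nabla\kappa|=|dX|/|\kappa_Y|$, and there are at most two zeros above each $X$. Since $|q'|^{4/5}q^{-1/2}\le1+|q'|q^{-5/8}$, the weighted length in the disc is at most

$$C\int_{\{|X|\le c,\ q>0\}}\big(1+|q'|q^{-5/8}+|q''|^{2/5}q^{-1/10}\big)\,dX. \tag{A.1}$$

**Step 3: The one-dimensional integral**

Put $\rho(X)=\max\{|q|^{1/3},|q'|^{1/2},|q''|\}$. For a small absolute $c_1$, Vitali's lemma covers $\{q>0\}$ by intervals $\{X\in[-c,c]:|X-X_i|\le c_1\rho_i\}$, where $\rho_i=\rho(X_i)$ and $\sum\rho_i\le C$.

On such an interval, $|q^{(k)}|\le2\rho_i^{3-k}$ for $k=0,1,2$. For at least one of these $k$, we also have $|q^{(k)}|\ge\frac12\rho_i^{3-k}$ throughout. We claim that, over this interval,

$$\int|q'||q|^{-5/8}\,dX\le C\rho_i^{9/8},\qquad\int|q|^{-1/10}\,dX\le C\rho_i^{7/10}.$$

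If $k=0$, both bounds are immediate. If $k=1$ or $2$, then $q$ has at most two intervals of monotonicity, which gives the first bound. The lower bound on $|q^{(k)}|$ also shows that $\{|q|\le\sigma\rho_i^3\}$ has measure at most $C\sigma^{1/2}\rho_i$ for $0<\sigma\le1$. This gives the second bound.

The last two terms of (A.1) thus contribute at most $C\sum_i(\rho_i^{9/8}+\rho_i^{11/10})\le C$. This proves (5.3). □
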